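\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\T}{\top}
\newcommand{\rd}{\mathrm d}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bv}{\boldsymbol v}

\title{A Short Proof of Global Convergence for Finite-Particle\\
Maximum Likelihood in Mixtures of Logistic Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reweighted particle-gradient algorithm fits a mixture of logistic regressions by
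alternating gradient steps on finitely many atoms with exact optimization of their weights.
The main result of Li, Zhang and Bing (2026) states that, for a finitely supported true
mixing distribution, the randomly initialized algorithm converges at rate $t^{-2}$ down to
a statistical error of order $(\log n)^{d+1}/n$.

We give a short, self-contained proof of this theorem, with the same assumptions, step
sizes and uniformity of constants. It rests on one observation: every smooth function has
an explicit majorant that is odd up to a constant and touches it at the true atoms. The
prediction error therefore controls the mixing distribution in the dual $C^2$ norm, and the
remaining estimates follow by testing against smooth functions. The proof needs no entropy
bound, no generalized functions and no preliminary analysis of the population algorithm.
It also reduces the statistical error to order $1/n$.
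\end{abstract}

\section{Introduction}

Mixtures of logistic regressions describe binary responses whose regression coefficient
varies across a population. One observes i.i.d.\ pairs
$(X_1,Y_1),\ldots,(X_n,Y_n)\in\RR^d\times\{0,1\}$ with $X_i\sim P_X$ and
$\mathbb P(Y_i=1\mid X_i)=p^*(X_i)$. Here $p^*:=p_{G^*}$ for an unknown mixing distribution
$G^*$, and
\[
 p_G(x):=\int\sigma(x^\T\beta)\,\rd G(\beta),\qquad \sigma(t):=\frac1{1+e^{-t}}.
\]
Let $\cP(\cB_r)$ be the set of probability measures on the Euclidean ball
$\cB_r=\{\beta:|\beta|\le r\}$. A sieve nonparametric maximum likelihood estimator (NPMLE)
$\widehat G_r$ maximizes
\[
 \ell_n(G):=\frac1n\sum_{i=1}^n\bigl\{Y_i\log p_G(X_i)+(1-Y_i)\log(1-p_G(X_i))\bigr\}
\]
over $\cP(\cB_r)$. Estimators of this kind go back to \citet{KW}. They can be taken to have
finite support \citep{Lindsay}, which suggests optimizing over $M$ weighted particles. The
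likelihood, however, is not concave in the particle locations.

\citet{LZB} proposed the reweighted particle-gradient (RPG) algorithm for this problem.
Their Theorem~6, which they designate as their main result, shows that RPG converges
globally to statistical accuracy when $G^*$ is finitely supported. Their proof, the only one
we know, takes more than forty pages (Appendices A and E--G). It combines an entropy bound
from Chebyshev approximation, a denoising inequality obtained from limits of generalized
functions, and a joint perturbation of all weights and locations. The algorithm is first
analyzed for the population likelihood. The analysis is then repeated for the sample, using
uniform deviation bounds over three function classes. Our aim is to prove the same theorem
directly.

\subsection{Contributions}

Theorem~\ref{thm:main} below contains Theorem~6 of \citet{LZB}, and its proof invokes none
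of their results. Three steps account for the simplification.

\paragraph{Denoising through an explicit majorant}
We measure $G-G^*$ in the norm dual to $C^2$. The sigmoid kernel sees only constants and
odd test functions. A one-line majorant shows that these already control all smooth test
functions, and the denoising inequality follows.

\paragraph{A single concentration inequality}
In this norm, the noise enters only through two sample averages of smooth functions, neither
of which involves the candidate $G$. One application of the bounded differences inequality
controls both. We can then work with $\ell_n$ throughout, and the factor $(\log n)^{d+1}$
never appears.

\paragraph{Ascent near one atom}
By concavity, some single true atom witnesses the whole likelihood gap. It suffices to move
the particles near that atom, and the trapezoidal rule gives the resulting gain. A general
lemma shows that the inner loop does at least as well, up to a quadratic penalty.

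\medskip
Section~\ref{sec:main} states the theorem, divides its proof into three propositions and
records the sources of the ideas. Complete proofs are in the Appendix. The results of
\citet{LZB} for arbitrary $G^*$ and for fixed data are separate from this theorem and are not
treated here.

\section{The finite-particle algorithm and its guarantees}\label{sec:main}

\subsection{The potential and the algorithm}

Write $Gf:=\int f\,\rd G$, and let $P_n$ denote the sample average. Put $Z_i:=(2Y_i-1)X_i$.
Since $p_G(-x)=1-p_G(x)$, we have $\ell_n(G)=P_n\log p_G(Z)$. Define the \emph{potential}
\begin{equation}\label{eq:potential}
 g_G(\beta):=\frac{\rd}{\rd s}\,\ell_n\bigl((1-s)G+s\delta_\beta\bigr)\Big|_{s=0}
 =P_n\frac{\sigma(Z^\T\beta)}{p_G(Z)}-1,
 \qquad\text{so that}\quad Gg_G=0.
\end{equation}
It differs from the empirical potential of \citet{LZB} by a term free of $\beta$, so the two
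have the same gradient. A measure $\sum_{j=1}^Mw_j\delta_{\beta_j}$ is \emph{exactly
reweighted} if the probability vector $w$ maximizes $\ell_n$ for the given locations. Ties
may be broken arbitrarily.

RPG draws $\beta_1^0,\ldots,\beta_M^0$ independently and uniformly from $\cB_r$, and lets
$G_0$ be exactly reweighted on them. Given $G_t=\sum_jw_j^t\delta_{\beta_j^t}$, it sets
$\beta_j^{t,0}=\beta_j^t$ and performs $H$ inner steps
\begin{equation}\label{eq:update}
 \beta_j^{t,h+1}=\Pi_{\cB_r}\bigl\{\beta_j^{t,h}+\eta\nabla g_{G^{t,h}}(\beta_j^{t,h})\bigr\},
 \qquad G^{t,h}:=\sum_{j=1}^Mw_j^t\delta_{\beta_j^{t,h}},
\end{equation}
where $\Pi_{\cB_r}$ is the Euclidean projection. The next iterate $G_{t+1}$ is exactly
reweighted on the locations $\beta_j^{t+1}:=\beta_j^{t,H}$.

\subsection{Convergence and statistical guarantees}

We work under the conditions of \citet[Section~3.3]{LZB}.

\begin{assumption}\label{ass}
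Fix positive constants $K_0,w_0,s_-,s_+,r_\beta,m_X$ and $r_X\le R_X$.
\begin{itemize}
\item[(i)] The support $S$ of $G^*$ consists of at most $K_0$ points of $\cB_{r_\beta}$, each
of mass at least $w_0$. All $b,b'\in S$ satisfy $|b+b'|\ge s_+$, and also $|b-b'|\ge s_-$ if
$b\ne b'$.
\item[(ii)] The law $P_X$ is concentrated on $\cB_{R_X}$ and has a density that is at least
$m_X$ on $\cB_{r_X}$.
\end{itemize}
\end{assumption}

Fix $\tau_0>0$ and set $r:=r_\beta+\tau_0$ and $\rho:=\sigma(-rR_X)$. From now on, a
\emph{constant} is a positive number depending only on $d$, $\tau_0$ and the quantities fixed
in Assumption~\ref{ass}. In particular, it does not depend on $n,M,H,\eta,\delta$ or on the
particular $G^*$ and $P_X$. The constants $C$ and $c$ may change from line to line.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are constants $C,c$ with the following property. Let
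$H\ge1$, $0<\eta\le27\rho/(4R_X^2)$, $\delta\in(0,1)$ and $\min\{n,M\}\ge C\log(2/\delta)$.
Then, with probability at least $1-\delta$ over the sample and the initialization, every
$t\ge0$ satisfies
\[
 \max\bigl\{2P_X(p_{G_t}-p^*)^2,\ \ell_n(\widehat G_r)-\ell_n(G_t)\bigr\}
 \le C\left\{\frac1{(1+\eta Ht)^2}+e^{-ct}+\frac{\log(2/\delta)}n\right\}.
\]
\end{theorem}

\begin{remark}[Comparison with existing rates]
Theorem~6 of \citet{LZB} is this bound with $\log(2/\delta)/n$ replaced by
\[
 1\wedge\frac An\Bigl[\{\log(Bn)\}^{d+1}+\log\frac{12}\delta\Bigr],\qquad A\ge1,\quad B\ge e.
\]
That quantity is at least $\log(2/\delta)/n$ once $n\ge\log(2/\delta)$, so their theorem follows
from Theorem~\ref{thm:main}. For Gaussian and Poisson mixtures with finitely supported $G^*$
and compact parameter space, \citet{ZV} had already shown that approximate NPMLEs estimate the
density at rate $1/n$. They compare moments, and need no separation between atoms.
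\end{remark}

\begin{remark}[The population algorithm]
If $P_n$ is replaced by the expectation, the two noise terms in \eqref{eq:noise} vanish and
our proof runs with $\zeta=0$ below. Together with Pinsker's inequality, this gives Theorem~5
of \citet{LZB} as well.
\end{remark}

\subsection{Proof techniques for Theorem~\ref{thm:main}}

For $f\in C^\infty(\RR^d)$ let
$\|f\|_{C^k}:=\max_{|\alpha|\le k}\sup_{\cB_r}|\partial^\alpha f|$, with a further maximum over
coordinates if $f$ is vector-valued. For $G\in\cP(\cB_r)$ define
\[
 D(G):=\sup_{\|f\|_{C^2}\le1}(Gf-G^*f),\qquad
 \Delta(G):=\ell_n(G^*)-\ell_n(G),\qquad
 \zeta:=\sqrt{\frac{\log(2/\delta)}n}.
\]
Thus $0\le D(G)\le2$, and
\begin{equation}\label{eq:test}
 |Gf-G^*f|\le D(G)\|f\|_{C^2},\qquad
 \sup_{|z|\le R_X}|p_G(z)-p^*(z)|\le CD(G),
\end{equation}
where the second bound is the first with $f=\sigma(z^\T\,\cdot\,)$. Our first step is a converse
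to the second bound.

\begin{proposition}[Denoising]\label{prop:denoise}
Every $G\in\cP(\cB_r)$ satisfies $D(G)^2\le C\,P_X(p_G-p^*)^2$.
\end{proposition}

The second step shows that a small empirical gap forces $G$ to be close to $G^*$ and its
potential to be nearly flat.

\begin{proposition}[Localization]\label{prop:local}
If $n\ge C\log(2/\delta)$, there is an event $\cE$ of probability at least $1-\delta/2$ on
which, for all $G\in\cP(\cB_r)$ and all $\epsilon\ge\zeta$,
\[
 \Delta(G)\ge-C\zeta^2,\qquad\text{and}\qquad
 \Delta(G)\le\epsilon^2\ \Longrightarrow\ D(G)+\|g_G\|_{C^3}\le C\epsilon.
\]
\end{proposition}

The third step turns these two bounds into progress of the algorithm. Write
$\Delta_t:=\Delta(G_t)$.

\begin{proposition}[Gain of an outer iteration]\label{prop:gain}
For $H$ and $\eta$ as in Theorem~\ref{thm:main}, the sequence $\Delta_t$ is nonincreasing.
There are constants $\epsilon_0,\kappa\in(0,1)$ such that, on $\cE$,
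\[
 \zeta^2<\Delta_t\le\epsilon_0^2\quad\Longrightarrow\quad
 \Delta_{t+1}\le\Delta_t\bigl(1-\kappa\min\{1,\eta H\sqrt{\Delta_t}\}\bigr).
\]
\end{proposition}

Random initialization gives $\Delta_0\le\epsilon_0^2$, and solving the recursion proves the
theorem.

\begin{remark}[Relation to earlier arguments]
The plan of proving a denoising bound, comparing with a reference configuration and solving a
recursion is that of \citet{LZB}. We also keep their initialization argument and, in condensed
form, the curvature calculation behind the factor $27/4$. The vector field in
Lemma~\ref{lem:field} is a smooth, one-atom version of their location direction.
Lemma~\ref{lem:inner} sharpens their comparison step, starting from the usual three-point
inequality \citep[e.g.,][Lemma~2.3]{BT}. Test functions and descent directions were used for
overparameterized models by \citet{ZGJ}, and by \citet{ZXFD}, who obtained the rate $t^{-2}$ for
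Gaussian mixtures.

The distance $D$ is of Zolotarev type. Denoising bounds that are uniform in the number of
fitted atoms were proved for location mixtures by \citet{GvH}. Majorants touching at the atoms
are classical in moment problems \citep{KS} and are related to the dual certificates of
\citet{CFG}. Producing monomials by differentiating ridge functions is a standard device in
neural network approximation \citep{LLPS}, and the absorption step that ends
Appendix~\ref{app:denoise} follows the pattern of Ehrling's lemma.
\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:denoise}: the denoising bound}\label{app:denoise}

Fix a smooth $\bar\chi:\RR^d\to[0,1]$ with $\bar\chi(0)=1$ and $\bar\chi(u)=0$ for $|u|\ge1$. Put
\[
 \chi_{b,\gamma}(\beta):=\bar\chi\bigl((\beta-b)/\gamma\bigr),\qquad
 \gamma_0:=\tfrac12\min\{1,s_-,s_+,\tau_0\}.
\]
For $\gamma\le\gamma_0$, the sets $\{\chi_{b,\gamma}>0\}$, $b\in S$, are disjoint, lie in $\cB_r$
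and do not meet $-S$. Let $\cO$ be the space of smooth functions on $\RR^d$ that are a constant
function plus an odd function.

\begin{lemma}\label{lem:majorant}
There is a constant $C_1$ such that, whenever $\|f\|_{C^2}\le1$, some $\phi\in\cO$ satisfies
$\phi\ge f$ on $\cB_r$, $\phi=f$ on $S$, and $\|\phi\|_{C^3}\le C_1$.
\end{lemma}

\begin{proof}
For $b\in S$ let $Q_b(\beta):=f(b)+\nabla f(b)^\T(\beta-b)+\frac d2|\beta-b|^2$. By Taylor's
theorem, $f\le Q_b\le A$ on $\cB_r$, where $A:=1+2r\sqrt d+2dr^2$. Set
\[
 T:=\sum_{b\in S}\chi_{b,\gamma_0}\,(A-Q_b),\qquad
 \phi(\beta):=A-T(\beta)+T(-\beta).
\]
Then $\phi\in\cO$, and $\|\phi\|_{C^3}$ is bounded by a constant. At each point, $A-T$ is a convex
combination of $A$ and the $Q_b$. So $A-T\ge f$ on $\cB_r$, and $A-T(b)=Q_b(b)=f(b)$ for $b\in S$.
The remaining term $T(-\beta)$ is nonnegative and vanishes for $\beta\in S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:denoise}]
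Let $\cV$ be the linear space of functions $v_\psi(\beta):=\int\psi(x)\sigma(x^\T\beta)\,\rd x$,
with $\psi$ smooth and supported in $\cB_{r_X}$. By Fubini's theorem and the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:observable}
 |Gv_\psi-G^*v_\psi|=\Bigl|\int\psi\,(p_G-p^*)\,\rd x\Bigr|
 \le m_X^{-1/2}\|\psi\|_{L^2}\{P_X(p_G-p^*)^2\}^{1/2}.
\end{equation}

We claim that the $C^2$ closure of $\cV$ contains $\cO$. Take
$\psi=(-1)^{|\alpha|}\partial^\alpha\omega_\gamma$, where
$\omega_\gamma:=\chi_{0,\gamma}/\int\chi_{0,\gamma}$. Integration by parts gives
\[
 v_\psi(\beta)=\beta^\alpha\int\omega_\gamma(x)\,\sigma^{(|\alpha|)}(x^\T\beta)\,\rd x
 \ \longrightarrow\ \sigma^{(|\alpha|)}(0)\,\beta^\alpha
 \qquad\text{in $C^2$ as }\gamma\downarrow0.
\]
The coefficient is nonzero when $|\alpha|$ is zero or odd. Indeed,
$2\sigma(t)=1+\tanh(t/2)$, and the odd Taylor coefficients of $\tanh$ agree up to sign with those
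of $\tan$, which are positive because $\tan'=1+\tan^2$. So the closure contains the constant
functions and all odd polynomials. By the Weierstrass theorem, polynomials approximate any smooth
function in $\|\cdot\|_{C^2}$ \citep[Chapter~II, \S4]{CH}. Taking odd parts proves the claim.

The set $\Phi:=\{\phi\in\cO:\|\phi\|_{C^3}\le C_1\}$ is totally bounded in $C^2$ by the
Arzel\`a--Ascoli theorem. Hence there are finitely many $\psi_1,\ldots,\psi_N$, depending only on
$d,r,r_X,C_1$, such that each $\phi\in\Phi$ has $\|\phi-v_{\psi_i}\|_{C^2}\le1/2$ for some $i$.
Given $f$ with $\|f\|_{C^2}\le1$, take $\phi$ from Lemma~\ref{lem:majorant}. Applying
\eqref{eq:test} to $\phi-v_{\psi_i}$ and \eqref{eq:observable} to $v_{\psi_i}$, we get
\[
 Gf-G^*f\le G\phi-G^*\phi\le\tfrac12D(G)+C\{P_X(p_G-p^*)^2\}^{1/2}.
\]
Take the supremum over $f$ and subtract the finite number $D(G)/2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:local}: localization}

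For $G\in\cP(\cB_r)$ we have $p_G(Z_i)\in[\rho,1]$, an interval on which
$-\rho^{-2}\le\log''\le-1$. Since $G'g_G=P_n\{p_{G'}(Z)/p_G(Z)-1\}$, Taylor's theorem gives, for
$G,G'\in\cP(\cB_r)$,
\begin{equation}\label{eq:taylor}
 \frac12P_n(p_{G'}-p_G)^2\ \le\ \ell_n(G)+G'g_G-\ell_n(G')\ \le\
 \frac1{2\rho^2}P_n(p_{G'}-p_G)^2.
\end{equation}
Here $(p_{G'}-p_G)^2$ takes the same value at $Z_i$ as at $X_i$.

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $k_n(\beta,\beta'):=(P_n-P_X)\{\sigma(X^\T\beta)\sigma(X^\T\beta')\}$, and consider the
$\RR^2$-valued function $U(\beta,\beta'):=(g_{G^*}(\beta),k_n(\beta,\beta'))$ on the convex body
$\Omega:=\cB_r\times\cB_r\subset\RR^{2d}$. It is an average of $n$ i.i.d.\ smooth functions. They
are centered, because
\[
 \mathbb E\bigl\{\sigma(Z^\T\beta)/p^*(Z)\mid X\bigr\}=\sigma(X^\T\beta)+\sigma(-X^\T\beta)=1.
\]
They are also bounded by a constant $L$ in the Hilbert norm
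$\|f\|_W:=(\sum_{|\alpha|\le d+5}\int_\Omega|\partial^\alpha f|^2)^{1/2}$. Thus
$\mathbb E\|U\|_W^2\le L^2/n$, and changing one observation changes $\|U\|_W$ by at most $2L/n$.
The bounded differences inequality \citep{McD} gives
$\mathbb P\{\|U\|_W>L/\sqrt n+y\}\le e^{-ny^2/(2L^2)}$ for $y>0$. Since $d+5>4+\dim(\Omega)/2$,
the Sobolev embedding theorem gives $\|U\|_{C^4(\Omega)}\le C\|U\|_W$
\citep[Theorem~4.12]{AF}. So, on an event $\cE$ of probability at least $1-\delta/2$,
\begin{equation}\label{eq:noise}
 \|g_{G^*}\|_{C^3}+\|k_n\|_{C^4(\Omega)}\le C\zeta.
\end{equation}

Work on $\cE$ and write $D=D(G)$. Using \eqref{eq:test} in each variable of $k_n$,
\[
 \bigl|(P_n-P_X)(p_G-p^*)^2\bigr|
 =\Bigl|\iint k_n\,\rd(G-G^*)\,\rd(G-G^*)\Bigr|\le C\zeta D^2.
\]
The lower bound on $n$ makes $\zeta$ smaller than any prescribed constant, so
Proposition~\ref{prop:denoise} yields $P_n(p_G-p^*)^2\ge cD^2$. Also
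$Gg_{G^*}=Gg_{G^*}-G^*g_{G^*}\le C\zeta D$. Hence \eqref{eq:taylor}, expanded at $G^*$, gives
\[
 \Delta(G)\ge cD^2-C\zeta D.
\]
It follows that $\Delta(G)\ge-C\zeta^2$, and that $D\le C\epsilon$ whenever
$\Delta(G)\le\epsilon^2$ and $\epsilon\ge\zeta$. Finally, \eqref{eq:potential} and
\eqref{eq:test} give $\|g_G-g_{G^*}\|_{C^3}\le C\max_i|p_G(Z_i)^{-1}-p^*(Z_i)^{-1}|\le CD$.
With \eqref{eq:noise}, this bounds $\|g_G\|_{C^3}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:gain}: the gain of an outer iteration}

Fix $t$, and abbreviate $w=w^t$ and $\bbeta^h=(\beta_j^{t,h})_{j\le M}$. For
$\btheta\in\cB_r^M$ put $G_{\btheta}:=\sum_jw_j\delta_{\theta_j}$ and
$F(\btheta):=\ell_n(G_{\btheta})$. We use the bilinear form
$\langle\boldsymbol u,\bv\rangle_w:=\sum_jw_ju_j^\T v_j$ and its seminorm $\|\cdot\|_w$. Zero
weights are allowed.

\subsection{The inner loop competes with every configuration}

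\begin{lemma}\label{lem:inner}
We have $F(\bbeta^0)\le\cdots\le F(\bbeta^H)$. If
$\|\nabla^2g_{G^{t,h}}\|_{\mathrm{op}}\le\lambda$ on $\cB_r$ for all $h<H$, then
\[
 F(\bbeta^H)\ge F(\btheta)-\frac12\Bigl(\lambda+\frac1{\eta H}\Bigr)\|\btheta-\bbeta^0\|_w^2
 \qquad\text{for all }\btheta\in\cB_r^M.
\]
\end{lemma}

\begin{proof}
Fix $h<H$, write $\bbeta=\bbeta^h$, $g=g_{G^{t,h}}$ and $v_j=\nabla g(\beta_j)$, and set
\[
 Q(\btheta):=F(\bbeta)+\langle\bv,\btheta-\bbeta\rangle_w-\frac1{2\eta}\|\btheta-\bbeta\|_w^2.
\]
We first show that $F\ge Q$ on $\cB_r^M$. For $|z|\le R_X$ and $s\in[0,1]$, let
$q_j(s):=\sigma(z^\T\{\beta_j+s(\theta_j-\beta_j)\})$ and $q:=\sum_jw_jq_j\ge\rho$. Under the
probabilities $w_jq_j/q$, the derivative $(\log q)''$ equals the mean of $(\log q_j)''$ plus the
variance of $(\log q_j)'$. Dropping the variance and using $q_j^2(1-q_j)\le4/27$,
\[
 (\log q)''\ge-\frac1q\sum_jw_jq_j^2(1-q_j)\{z^\T(\theta_j-\beta_j)\}^2
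 \ge-\frac{4R_X^2}{27\rho}\|\btheta-\bbeta\|_w^2\ge-\frac1\eta\|\btheta-\bbeta\|_w^2.
\]
The average of $\log q$ over $z=Z_1,\ldots,Z_n$ is $F(\bbeta+s(\btheta-\bbeta))$, whose derivative
at $s=0$ is $\langle\bv,\btheta-\bbeta\rangle_w$. This proves $F\ge Q$.

Up to a term free of $\btheta$, $Q(\btheta)$ equals $-\|\btheta-\bbeta-\eta\bv\|_w^2/(2\eta)$. So
\eqref{eq:update} and the Pythagorean inequality for projection onto a convex set give
\[
 F(\bbeta^{h+1})\ge Q(\bbeta^{h+1})\ge Q(\btheta)+\frac1{2\eta}\|\btheta-\bbeta^{h+1}\|_w^2.
\]
Taking $\btheta=\bbeta$ proves monotonicity. On the other hand, \eqref{eq:taylor} and
$G_{\bbeta}g=0$ give
\[
 F(\btheta)\le F(\bbeta)+\sum_jw_j\{g(\theta_j)-g(\beta_j)\}
 \le Q(\btheta)+\frac12\Bigl(\lambda+\frac1\eta\Bigr)\|\btheta-\bbeta\|_w^2.
\]
Put $a_h:=\|\btheta-\bbeta^h\|_w^2$ and $\Gamma:=2\{F(\btheta)-F(\bbeta^H)\}$. The last two
displays and monotonicity imply $a_{h+1}\le a_h-\eta(\Gamma-\lambda a_h)$. If
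$\Gamma\le\lambda a_0$, the lemma holds. Otherwise $a_h\le a_0$ for all $h$ by induction, and so
$0\le a_H\le a_0-\eta H(\Gamma-\lambda a_0)$, which is the asserted inequality.
\end{proof}

\subsection{An ascent field near one true atom}

\begin{lemma}\label{lem:field}
There is a constant $\epsilon_0\in(0,1)$ such that the following holds on $\cE$. If $G$ is exactly
reweighted and $\Delta(G)=\epsilon^2$ with $\zeta<\epsilon\le\epsilon_0$, then some smooth
$\xi:\RR^d\to\RR^d$ satisfies
\[
 G(\xi^\T\nabla g_G)\ge w_0\epsilon^2,\qquad \|\xi\|_{C^2}\le C,\qquad \max_S|\xi|\le C\epsilon,
\]
and $\beta+s\xi(\beta)\in\cB_r$ for all $\beta\in\cB_r$ and $s\in[0,1]$.
\end{lemma}

\begin{proof}
Write $g=g_G$. By Proposition~\ref{prop:local}, $D(G)+\|g\|_{C^3}\le C\epsilon$. Exact reweighting
and \eqref{eq:potential} give $g\le0$ at every particle. Since $Gg=0$, the potential vanishes
$G$-almost everywhere. By \eqref{eq:taylor}, $G^*g\ge\Delta(G)$, so some $b\in S$ has
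$g(b)\ge\epsilon^2$. Let $w_b\ge w_0$ be its mass under $G^*$. For $\gamma\le\gamma_0$ to be
chosen, define
\[
 \chi:=\chi_{b,\gamma},\qquad u(\beta):=\beta-b,\qquad m:=G(\chi u)/w_b,\qquad
 \xi:=-(u+m)\chi.
\]
Below, $C_\gamma$ may depend on $\gamma$, while $C$ does not. Four applications of
\eqref{eq:test} give
\[
 |G\chi-w_b|\le C_\gamma\epsilon,\quad
 |m|\le C_\gamma\epsilon,\quad
 |G(\chi\nabla g)-w_b\nabla g(b)|\le C_\gamma\epsilon^2,\quad
 G(\chi|u|^2)\le C\epsilon.
\]
The last constant is free of $\gamma$ because $\chi|u|^2=\gamma^2f(u/\gamma)$ for the fixed function
$f(y)=\bar\chi(y)|y|^2$, so its $C^2$ norm is bounded uniformly in $\gamma\le1$.

The trapezoidal rule on the segment from $b$ to $\beta\in\cB_r$ gives
\[
 \bigl|2g(\beta)-2g(b)-u^\T\{\nabla g(\beta)+\nabla g(b)\}\bigr|\le C\|g\|_{C^3}|u|^3.
\]
Hence $-u^\T\nabla g\ge2\epsilon^2+u^\T\nabla g(b)-C\epsilon|u|^3$ holds $G$-almost everywhere.
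Multiply by $\chi$, which vanishes unless $|u|<\gamma$, integrate against $G$, and subtract
$m^\T G(\chi\nabla g)$. This yields
\begin{align*}
 G(\xi^\T\nabla g)
 &\ge2\epsilon^2\,G\chi-m^\T\{G(\chi\nabla g)-w_b\nabla g(b)\}-C\gamma\epsilon\,G(\chi|u|^2)\\
 &\ge(2w_0-C_\gamma\epsilon-C\gamma)\,\epsilon^2.
\end{align*}
Fix $\gamma$ with $C\gamma\le w_0/2$. Then take $\epsilon_0$ so small that
$C_\gamma\epsilon_0\le\min\{w_0/2,\gamma\}$ for each $C_\gamma$ above. The three bounds on $\xi$
follow, since $\xi(b)=-m$ and $\xi$ vanishes on $S\setminus\{b\}$. Where $\chi>0$, the vector
$\beta+s\xi-b=(1-s\chi)u+s\chi(-m)$ is a convex combination of two vectors of length at most
$\gamma\le\tau_0$. Thus $\beta+s\xi\in\cB_r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
Reweighting gives $\ell_n(G_{t+1})\ge F(\bbeta^H)$, so $\Delta_t$ is nonincreasing by
Lemma~\ref{lem:inner}. Now let $G=G_t$ and $\Delta_t=\epsilon^2\in(\zeta^2,\epsilon_0^2]$. Take
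$\xi$ from Lemma~\ref{lem:field}, and set $\theta_j:=\beta_j^t+s\xi(\beta_j^t)$ for some
$s\in[0,1]$. By \eqref{eq:test}, $D(G)\le C\epsilon$ and the bounds on $\xi$, every smooth $f$
satisfies
\[
 G|\xi|^2\le C\epsilon,\qquad |G(\xi^\T\nabla f)|\le C\epsilon\|f\|_{C^3}.
\]
The first bound gives $\|\btheta-\bbeta^0\|_w^2\le Cs^2\epsilon$ and, by Taylor's theorem,
\[
 \bigl|G_{\btheta}f-Gf-s\,G(\xi^\T\nabla f)\bigr|\le Cs^2\epsilon\|f\|_{C^2}.
\]
With $f=g_G$ we get $G_{\btheta}g_G\ge(w_0s-Cs^2)\epsilon^2$. With $f=\sigma(Z_i^\T\,\cdot\,)$ we
get $|p_{G_{\btheta}}(Z_i)-p_G(Z_i)|\le Cs\epsilon$. So \eqref{eq:taylor} yields
$F(\btheta)-\ell_n(G)\ge(w_0s-Cs^2)\epsilon^2$.

By monotonicity, every inner iterate has $\Delta(G^{t,h})\le\epsilon^2$.
Proposition~\ref{prop:local} therefore allows $\lambda=C\epsilon$ in Lemma~\ref{lem:inner}. Writing
$\mu:=\min\{1,\eta H\epsilon\}$, we obtain, for a constant $C_2\ge1$,
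\[
 \Delta_t-\Delta_{t+1}
 \ge(w_0s-Cs^2)\epsilon^2-C\Bigl(\epsilon+\frac1{\eta H}\Bigr)s^2\epsilon
 \ge\Bigl(w_0s-\frac{C_2s^2}\mu\Bigr)\epsilon^2.
\]
The choice $s=w_0\mu/(2C_2)\le1$ proves the proposition with $\kappa=w_0^2/(4C_2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\gamma_1:=\min\{\tau_0,\epsilon_0^2/R_X\}$. The ball of radius $\gamma_1$ around each true atom
lies in $\cB_r$. The probability that one of these balls contains no initial particle is at most
$K_0\exp\{-M(\gamma_1/r)^d\}$, which is at most $\delta/2$ for $M\ge C\log(2/\delta)$. So, with
probability at least $1-\delta$, all these balls are occupied and $\cE$ holds. We work on this event.

Moving each atom of $G^*$ to a particle in its ball produces a measure $\widetilde G$ on the initial
locations. Since $\log\sigma$ is $1$-Lipschitz, $p_{\widetilde G}(Z_i)\ge e^{-R_X\gamma_1}p^*(Z_i)$
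for every $i$. Exact reweighting then gives
$\Delta_0\le\Delta(\widetilde G)\le R_X\gamma_1\le\epsilon_0^2$.

Suppose that $\Delta_t>\zeta^2$. By monotonicity, Proposition~\ref{prop:gain} applies at every
$k<t$. Put $y_k:=\Delta_k^{-1/2}\ge1$. The inequality $(1-x)^{-1/2}\ge1+x/2$ gives
\[
 y_{k+1}\ge y_k+\frac\kappa2\min\{y_k,\eta H\},\qquad 0\le k<t.
\]
One of the two terms attains the minimum in at least $t/2$ of these steps. Hence
$y_t\ge(1+\kappa/2)^{t/2}$ or $y_t\ge1+\kappa\eta Ht/4$. Consequently, for every $t\ge0$,
\[
 \epsilon^2:=\max\{\Delta_t,\zeta^2\}
 \le\frac{16}{\kappa^2(1+\eta Ht)^2}+(1+\kappa/2)^{-t}+\zeta^2.
\]
By \eqref{eq:test} and Proposition~\ref{prop:local},
\[
 2P_X(p_{G_t}-p^*)^2\le CD(G_t)^2\le C\epsilon^2,\qquad
 \ell_n(\widehat G_r)-\ell_n(G_t)=\Delta_t-\Delta(\widehat G_r)\le C\epsilon^2.
\]
This is the theorem, with $c=\log(1+\kappa/2)$.
\end{proof}

\end{document}
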